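\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\nm}[1]{\|#1\|_2}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{The optimal accuracy of norm estimation\\ in one-bit compressive sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that a vector $x$ in the unit ball of $\R^n$ is observed through non-adaptive one-bit measurements $\sign(\ip{a_i,x}+b_i)$. We show that the number of measurements necessary and sufficient to estimate $\nm{x}$ to within $\delta$, with failure probability $\varepsilon$, is
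\[
\min\Big\{\frac{\log(1/\varepsilon)}{\delta^{2}},\ \frac{\sqrt{n\log(1/\varepsilon)}}{\delta},\ \frac n\delta\Big\}
\]
up to absolute constants. The lower bound allows arbitrary measurement vectors, shifts and decoders, and the upper bound has a polynomial-time decoder. Thus the norm of a fixed vector can be found $\sqrt n$ times more accurately than the vector itself, while a uniform guarantee for the norm costs as much as full recovery. For $s$-sparse vectors and constant $\varepsilon$ the optimal number is $\min\{\delta^{-2},\sqrt s/\delta\}$, whatever the ambient dimension. We also determine, in every dimension, the optimal length of an oblivious Johnson--Lindenstrauss embedding by hyperplanes. The main tool is a deformation of $\R^n$ that preserves each cell of a given hyperplane arrangement, nearly preserves Gaussian measure, and changes the norm of most points.
\end{abstract}

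\section{Introduction}
In one-bit compressive sensing \cite{BB}, a sparse vector $x\in\R^n$ is to be approximated from the signs of finitely many linear functionals. These signs do not change when $x$ is dilated. Knudson, Saab and Ward \cite{KSW} showed that the magnitude of $x$ becomes accessible from the shifted measurements
\begin{equation}\label{eq:model}
y_i(x)=\sign(\ip{a_i,x}+b_i),\qquad i=1,\dots,m,
\end{equation}
where $\sign(0)=1$. They gave two ways of estimating $\nm{x}$. One reconstructs $x$ and takes the norm of the result. The other counts the negative measurements. It is natural to ask whether either is best possible, and whether the norm is easier to obtain than the vector. We answer both questions.

\subsection{Measurement Model and Objectives}
Fix $R>0$ and $0\le r\le R/2$. For $1\le s\le n$ let
\[
\mathcal K_s=\{x\in\R^n:\ r\le\nm{x}\le R,\ |\supp(x)|\le s\},
\]
so that $\mathcal K_n$ is an annulus or a ball. A \emph{scheme} consists of vectors $a_i$, shifts $b_i$ and a decoder $\Delta:\{\pm1\}^m\to\R$. These may be random, with any joint distribution that does not depend on $x$. In particular, the decoder may know the $a_i$ and $b_i$. Our objective is to find the minimax error $\delta^*(s,m,\varepsilon)$, the infimum of those $\delta$ for which some scheme with $m$ measurements satisfies
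\[
\Prob\big(\,|\Delta(y(x))-\nm{x}|>\delta\,\big)\le\varepsilon\qquad\text{for every }x\in\mathcal K_s .
\]
We take $0\le\varepsilon\le1/3$ and write $L=\log(1/\varepsilon)\in(1,\infty]$. Uniform guarantees, in which one set of measurements serves all signals, fall under $\varepsilon=0$. Our schemes for that case are deterministic.

\subsection{Prior Work}
{\bf Upper bounds.} The counting method comes with the following guarantee.

\begin{theorem}[Theorem 10 of \cite{KSW}]\label{thm:ksw}
Let $0<r\le\nm{x}\le R$ and $0<\delta<2\sqrt e R/5$. Take independent standard Gaussian vectors $a_i$ and $b_i=-r$. If $m\ge4\pi e^2R^4r^{-2}\delta^{-2}\log(2/\varepsilon)$, then an explicit function of $\#\{i:y_i=-1\}$ is within $\delta$ of $\nm{x}$ with probability at least $1-\varepsilon$.
\end{theorem}

Reconstruction has improved considerably since \cite{KSW}. Random shifts allow non-Gaussian measurement vectors \cite{DM}, and efficient algorithms now reach error $s/m$ up to logarithms, both for the direction \cite{MM} and for the whole vector \cite{CY}. For $r$ and $R$ of order one and constant $\varepsilon$, the two methods therefore estimate the norm from $\min\{\delta^{-2},s/\delta\}$ measurements, up to logarithms. We know of no better bound in the literature.

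{\bf Lower bounds.} Counting the cells of a hyperplane arrangement shows that the reconstruction error cannot decay faster than $Rs/m$ \cite{JLBB,ABK,MD}. Stronger bounds hold for approximately sparse signals and sub-Gaussian matrices \cite{CMY}. These results produce a cell of large diameter, but such a cell may be thin in the radial direction. A convex subset of a shell of width $\delta$ can have diameter of order $\sqrt{R\delta}$, so cell counting gives only $\delta\gtrsim R(s/m)^2$ for uniform norm estimation. Restricting to a ray gives $\delta\gtrsim R/m$. Bounds of the form $m\gtrsim\delta^{-2}L$ are known for linear sketches \cite{JW} and binary embeddings \cite{YCP}, but they need a dimension at least of order $\delta^{-2}L$. They do not address the oversampled regime, for which one-bit measurements are mainly intended.

\subsection{Contributions of this paper}
All our results are expressed through the function
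\begin{equation}\label{eq:omega}
\omega(d,m,L)=\min\Big\{1,\ \sqrt{\frac Lm},\ \frac{\sqrt{dL}}m,\ \frac dm\Big\}=\frac{\sqrt{k\min\{k,L\}}}{m},\qquad k=\min\{m,d\}.
\end{equation}
\begin{itemize}
\item {\bf\emph{The minimax error.}} Theorem \ref{thm:main} shows that $\delta^*(n,m,\varepsilon)\asymp R\,\omega(n,m,L)$ for all values of the parameters. Counting is optimal when $m\lesssim n$, and reconstruction is optimal when $L\gtrsim n$. Between these regimes both are beaten, and the error is $R\sqrt{nL}/m$. The principal step is Theorem \ref{thm:lower}, a lower bound valid for every hyperplane arrangement. When $L\le n$, the independent Gaussian vectors and shifts of \cite{KSW} are already optimal, given the right decoder (Corollary \ref{cor:gauss}).

\item {\bf\emph{Sparse signals.}} Theorem \ref{thm:sparse} shows that the same formula holds for sparse signals with $n$ replaced by a number between $s$ and $s\log(en/s)$. At constant confidence it holds with $s$ itself. For example, accuracy $R/s$ takes order $s^{3/2}$ measurements, where both earlier methods use at least order $s^2$. A uniform guarantee takes at least order $sR/\delta$.

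\item {\bf\emph{A one-bit Johnson--Lindenstrauss lemma.}} Theorem \ref{thm:ksw} was proposed in \cite{KSW} as a binary counterpart of the Johnson--Lindenstrauss lemma. Corollary \ref{cor:jl} gives the sharp form: the best additive error with which $m$ obliviously chosen hyperplanes encode all distances among $N$ points is of order $R\,\omega(n,m,\log N)$.
\end{itemize}

\subsection{Related work}
The lower bound moves a random point in two opposite directions, so that the first-order changes in density cancel. This device comes from Pfister's proof of the Mermin--Wagner theorem \cite{Pf}. Richthammer \cite{Ri} and Mi\l o\'s and Peled \cite{MP} adapted it to hard-core constraints, and Chatterjee \cite{Ch} uses related perturbations to bound fluctuations from below. Our task is to construct such a deformation for an arbitrary arrangement. For this we use a logarithmic barrier, as in interior-point methods, and a weighted version of the sampling lemma of Clarkson \cite{Cl} and G\"artner and Welzl \cite{GW}.

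The upper bounds use control variates. These have been applied to sign random projections with stored side information \cite{KW,Ketal}. Here the reference vector is decoded from the bits themselves and approaches $x$ as $m$ grows, which changes the rate. We obtain it by a form of saturation-consistent reconstruction \cite{LBDB}. For sparse signals we also use hashing \cite{CCF}, and group tests that find a superset of the support \cite{ABK,FGM}.

It matters that the bits are non-adaptive halfspace queries. Adaptive shifts give exponentially small errors \cite{BFNPW}. For unrestricted codes, Alon and Klartag \cite{AK} found the number of bits needed to encode inner products, and in low dimension it is logarithmic in $1/\delta$. Approximation of a ball by \emph{intersections} of halfspaces is studied in \cite{DNS}, whereas our decoder may combine its halfspaces in any way.

\section{Preliminaries}
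The letters $c,C,C_1,\dots$ stand for positive absolute constants, and unnumbered ones may differ between occurrences. The symbols $\lesssim$ and $\asymp$ hide such constants. We write $[m]=\{1,\dots,m\}$.

We use one standard fact. Let $G$ be an $M\times n$ matrix with independent $\mathcal N(0,1)$ entries, let $\lambda\ge1$, and let $M\ge C(s\log(en/s)+\lambda)$. Then with probability at least $1-e^{-\lambda}$,
\begin{equation}\label{eq:frame}
\|Gv\|_1\ge\tfrac12M\nm{v}\quad\text{and}\quad\nm{Gv}\le2\sqrt M\nm{v}\qquad\text{whenever }\|v\|_1\le2\sqrt s\nm{v}.
\end{equation}
Indeed, the unit vectors of this cone have Gaussian width at most $C\sqrt{s\log(en/s)}$ \cite[Lemma 2.3]{PV1}. The first inequality then follows from \cite[Lemma 2.1]{PV2}, and the second from Gordon's inequality \cite{Go} and Gaussian concentration.

The first lemma supplies a preliminary estimate of $x$, which we call the \emph{pilot}.

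\begin{lemma}\label{lem:pilot}
Let $G$ satisfy \eqref{eq:frame} and have rows $g_1,\dots,g_M$. Let $q\ge2$ and let $-16=\tau_1<\dots<\tau_q=16$ be equally spaced. Suppose that $x$ is $s$-sparse and $\nm{x}\le1$, and put $y_{jl}=\sign(\ip{g_j,x}-\tau_l)$. Then every solution $p$ of the linear program
\[
\min_z\|z\|_1\quad\text{subject to}\quad y_{jl}(\ip{g_j,z}-\tau_l)\ge0,\quad j\in[M],\ l\in[q],
\]
satisfies $\nm{p-x}\le256/q$.
\end{lemma}
\begin{proof}
Put $v=p-x$. Since $\|p\|_1\le\|x\|_1$ and $x$ is $s$-sparse, $\|v\|_1\le2\sqrt s\nm{v}$. By \eqref{eq:frame} applied to $x$, the set $J=\{j:|\ip{g_j,x}|\ge16\}$ has at most $M/64$ elements. For $j\notin J$, the numbers $\ip{g_j,x}$ and $\ip{g_j,p}$ lie in a common interval $[\tau_l,\tau_{l+1}]$, so $|\ip{g_j,v}|\le64/q$. Hence
\[
\tfrac12M\nm{v}\le\|Gv\|_1\le\frac{64M}q+\sqrt{|J|}\,\nm{Gv}\le\frac{64M}q+\tfrac14M\nm{v}.\qedhere
\]
\end{proof}

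The second lemma uses pilots to reduce the variance of a count. For nonzero $w,w'\in\R^{n+1}$, let $\theta(w,w')$ be their angle divided by $\pi$. Given independent standard Gaussian vectors $\tilde a_1,\dots,\tilde a_m\in\R^{n+1}$, let $\theta_m(w,w')$ be the fraction of indices with $\sign\ip{\tilde a_i,w}\ne\sign\ip{\tilde a_i,w'}$. Then $\E\,\theta_m=\theta$.

\begin{lemma}\label{lem:cv}
Fix nonzero $w,w',z,z'\in\R^{n+1}$ with $\theta(w,z)+\theta(w',z')\le\sigma$, and put
\[
\hat\theta=\theta_m(w,w')-\theta_m(z,z')+\theta(z,z').
\]
For every $\lambda>0$, with probability at least $1-2e^{-\lambda}$ we have $|\hat\theta-\theta(w,w')|\le\sqrt{2\sigma\lambda/m}+2\lambda/m$.
\end{lemma}
\begin{proof}
The difference $\theta_m(w,w')-\theta_m(z,z')$ is an average of $m$ independent variables with values in $\{-1,0,1\}$ and mean $\theta(w,w')-\theta(z,z')$. The $i$th variable vanishes unless $\tilde a_i$ separates $w$ from $z$ or $w'$ from $z'$. Its variance is therefore at most $\sigma$, and Bernstein's inequality gives the claim.
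\end{proof}

As in \cite{KSW}, write $\tilde x=(x,1)$ and $\tilde a_i=(a_i,b_i)$, so that $y_i(x)=\sign\ip{\tilde a_i,\tilde x}$. Then $\theta(\tilde x,\tilde0)=\pi^{-1}\arctan\nm{x}$. Also $\theta(\tilde x,\tilde p)\le\nm{x-p}$, since radial projection onto the unit sphere does not lengthen the segment from $\tilde x$ to $\tilde p$. For a pilot $z\in\R^{n+1}\setminus\{0\}$ define
\begin{equation}\label{eq:est}
\Lambda=\tan\Big(\pi\big[\theta_m(\tilde x,\tilde0)-\theta_m(z,\tilde0)+\theta(z,\tilde0)\big]\Big),
\end{equation}
where the square brackets denote truncation to $[0,1/4]$. The signal enters only through $\theta_m(\tilde x,\tilde 0)$, the fraction of indices with $y_i(x)\ne\sign(b_i)$. If $\nm{x}\le1$ and $\theta(\tilde x,z)\le\sigma$, then Lemma \ref{lem:cv} gives
\begin{equation}\label{eq:esterr}
|\Lambda-\nm{x}|\le2\pi\Big(\sqrt{2\sigma\lambda/m}+2\lambda/m\Big)\qquad\text{with probability at least }1-2e^{-\lambda}.
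\end{equation}
The pilot is used only by the decoder, so the measurements remain non-adaptive.

\section{Main results}
We first state the two main theorems. Section \ref{sec:lower} proves their lower bounds, and Sections \ref{sec:upper} and \ref{sec:sparse} prove their upper bounds. Section \ref{sec:jl} treats embeddings.

\begin{theorem}\label{thm:main}
For all $n,m\ge1$, $0\le r\le R/2$ and $0\le\varepsilon\le1/3$,
\[
cR\,\omega(n,m,L)\le\delta^*(n,m,\varepsilon)\le CR\,\omega(n,m,L).
\]
Consequently, for $0<\delta<cR$, the least number of measurements that achieves error $\delta$ is of order
\[
\min\{R^2L/\delta^2,\ R\sqrt{nL}/\delta,\ Rn/\delta\}.
\]
\end{theorem}

\begin{theorem}\label{thm:sparse}
Let $1\le s\le n$, $m\ge1$, $0\le r\le R/2$ and $0\le\varepsilon\le1/3$.
\begin{enumerate}
\item[(a)] We have $cR\,\omega(s,m,L)\le\delta^*(s,m,\varepsilon)\le CR\,\omega(s\log(en/s),m,L)$.
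\item[(b)] If $L\le2s$ and $m\ge C_1sL$, then $\delta^*(s,m,\varepsilon)\asymp R\sqrt{sL}/m$.
\item[(c)] For all $m$, we have $\delta^*(s,m,1/3)\asymp R\min\{m^{-1/2},\sqrt s/m\}$.
\end{enumerate}
\end{theorem}

Theorem \ref{thm:main} is the case $s=n$ of Theorem \ref{thm:sparse}(a).

\subsection{A lower bound for arbitrary hyperplanes}\label{sec:lower}

\begin{theorem}\label{thm:lower}
For each $n$ there is a probability measure $\mu_n$ on $\{x\in\R^n:R/2\le\nm{x}\le R\}$ with the following property. For any $m\ge n$, any fixed measurements \eqref{eq:model}, any $\Delta:\{\pm1\}^m\to\R$ and any $0<\lambda\le n$,
\[
\mu_n\Big\{x:\ |\Delta(y(x))-\nm{x}|>cR\frac{\sqrt{n\lambda}}m\Big\}\ge\frac14e^{-\lambda}.
\]
\end{theorem}

The proof rests on two lemmas, in both of which $m\ge n\ge200$. We may assume that every $a_i\ne0$, since a constant measurement can be replaced by one that the decoder ignores. Put
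\[
\ell_i(x)=\ip{a_i,x}+b_i,\qquad\Omega=\{x:\ell_i(x)\ne0\text{ for all }i\},\qquad u_i=u_i(x)=\frac{a_i}{\ell_i(x)}.
\]
The \emph{cells} are the connected components of $\Omega$. They are open and convex, and $y$ is constant on each. The identity
\begin{equation}\label{eq:ratio}
\ell_i(x+h)=\ell_i(x)\,(1+\ip{u_i,h})
\end{equation}
shows that $x+h$ and $x-h$ lie in the cell of $x$ whenever $\max_i|\ip{u_i,h}|<1$. Let $\gamma$ be the standard Gaussian measure on $\R^n$, and set
\[
\mathcal S=\{x\in\Omega:\ \tfrac34\sqrt n\le\nm{x}\le\tfrac54\sqrt n\},\qquad T=2^{-13}\,\frac nm .
\]
The first lemma says that most points have room to move outwards within their cell.

\begin{lemma}\label{lem:room}
Let $\mathcal G$ be the set of $x\in\mathcal S$ for which some $v\in\R^n$ satisfies
\begin{equation}\label{eq:room}
\nm{v-Tx}\le\tfrac12T\nm{x},\qquad\max_i|\ip{u_i,v}|\le1,\qquad\sum_{i=1}^m\ip{u_i,v}^2\le10n .
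\end{equation}
Then $\gamma(\mathcal G)\ge3/4$.
\end{lemma}
\begin{proof}
The set $\mathcal G$ is closed in $\Omega$, hence measurable. Let $\xi_1,\dots,\xi_m$ be independent, with $\Prob(\xi_i>t)=t^{-2}$ for $t\ge1$. Thus $\xi_i\ge1$ and $\E\,\xi_i=2$. For $x\in\Omega$, let $v=v(x,\xi)$ be the point nearest to $Tx$ in the polyhedron
\[
K(\xi)=\{h:\ \xi_i|\ip{u_i,h}|\le1\text{ for all }i\}.
\]
The middle condition in \eqref{eq:room} always holds. We bound the probability that each of the other two fails.

The vector $Tx-v$ is a nonnegative combination of outer normals of constraints that are active at $v$. By Carath\'eodory's theorem, it suffices to use a set $I$ of active constraints for which $(a_i)_{i\in I}$ is linearly independent. In particular $|I|\le n$.

\medskip\noindent{\bf Step (I)} We show that $\E_\xi\sum_i\ip{u_i,v}^2\le n$ for each $x\in\Omega$.

Call $i$ \emph{essential for $\xi$} if deleting the $i$th constraint from $K(\xi)$ changes the nearest point. If $i\notin I$, then $v$ still satisfies the optimality conditions after the deletion. So at most $n$ indices are essential.

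Fix $i$, and let $\xi'$ be $\xi$ with its $i$th coordinate resampled independently. Put $z_i=\ip{u_i,v(x,\xi)}\in[-1,1]$. Given $\xi$, the event $\xi_i'|z_i|>1$ has probability $z_i^2$. On this event $\xi_i'>\xi_i$, so $K(\xi')\subset K(\xi)$, and also $v(x,\xi)\notin K(\xi')$. By uniqueness of the nearest point, $v(x,\xi')$ is strictly farther from $Tx$ than $v(x,\xi)$. But $v(x,\xi)$ satisfies every constraint of $K(\xi')$ except the $i$th, so $i$ is essential for $\xi'$. Since $\xi'$ and $\xi$ have the same law,
\[
\E\,z_i^2\le\Prob(i\text{ is essential for }\xi).
\]
Summing over $i$ proves the claim. By Markov's inequality, the last condition in \eqref{eq:room} fails with probability at most $1/10$.

\medskip\noindent{\bf Step (II)} Let $x\sim\gamma$ be independent of $\xi$. We show that the event
\[
\mathcal E=\{x\in\mathcal S,\ \nm{Tx-v}>\tfrac12T\nm{x}\}
\]
has probability at most $e^{-n/64}$.

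On $\mathcal E$ the set $I$ is nonempty. Let $V_I$ be the span of $(a_i)_{i\in I}$ and $P_I$ the orthogonal projection onto it. Since $0\in K(\xi)$, we have $\ip{Tx-v,v}\ge0$. This gives $\nm{v}\le T\nm{x}\le\rho:=2T\sqrt n$. Since $Tx-v\in V_I$, it also gives
\[
\nm{Tx-v}^2\le\ip{Tx-v,Tx}\le T\nm{Tx-v}\nm{P_Ix}.
\]
Hence $\nm{P_Ix}>\nm{x}/2\ge\sqrt n/4$ on $\mathcal E$. The constraints in $I$ are active, so there are signs $\eta_i$ with
\[
\ell_i(P_Ix)=\ell_i(x)=\eta_i\xi_i\ip{a_i,P_Iv},\qquad i\in I.
\]
Let $A_I:V_I\to\R^I$ be the isomorphism $w\mapsto(\ip{a_i,w})_{i\in I}$, and let $b_I=(b_i)_{i\in I}$. We have shown that $P_Ix$ belongs to the ellipsoid
\[
Q_{I,\eta}=\big\{A_I^{-1}\big(\operatorname{diag}(\eta_i\xi_i)A_Iw-b_I\big):\ w\in V_I,\ \nm{w}\le\rho\big\}.
\]

Now fix $\xi$, $I$ and $\eta$, and put $j=|I|$. Let $\nu_j$ be the volume of a $j$-dimensional ball of radius $\rho$. The volume of $Q_{I,\eta}$ is $\nu_j\prod_{i\in I}\xi_i$, however ill-conditioned $A_I$ may be. The $\mathcal N(0,(16T)^2I_j)$ measure of the centered ball of radius $\rho$ is at most one, which implies
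\[
(2\pi)^{-j/2}\nu_j\le(16T)^je^{\rho^2/(512T^2)}=(16T)^je^{n/128}.
\]
The density of $P_Ix$ is at most $(2\pi)^{-j/2}e^{-n/32}$ at points of norm at least $\sqrt n/4$. Therefore
\[
\gamma\big\{x:\ P_Ix\in Q_{I,\eta},\ \nm{P_Ix}\ge\sqrt n/4\big\}\le e^{-3n/128}\prod_{i\in I}16T\xi_i .
\]
We sum over the $2^{|I|}$ choices of $\eta$ and over all linearly independent sets $I$, and then average over $\xi$:
\[
\Prob(\mathcal E)\le e^{-3n/128}\,\E\prod_{i=1}^m(1+32T\xi_i)\le e^{-3n/128+64Tm}=e^{-n/64}.
\]

Finally, Chebyshev's inequality for $\nm{x}^2$ gives $\gamma(\mathcal S)\ge1-11/n$. Thus $\gamma(\mathcal G)\ge1-11/n-1/10-e^{-n/64}\ge3/4$ for $n\ge200$.
\end{proof}

Lemma \ref{lem:room} already settles uniform estimation. For $x\in\mathcal G$, the point $x+v/2$ lies in the cell of $x$ and has norm at least $(1+T/4)\nm{x}$. It does not settle the case $\varepsilon>0$, because a long cell may carry almost all of its mass near one sphere. The next lemma deals with this by moving all points at once, with control on the change of measure.

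\begin{lemma}\label{lem:deform}
Let $0<t\le T/8$. There are smooth maps $\Phi_+,\Phi_-:\Omega\to\Omega$, each mapping every cell diffeomorphically onto itself, such that for $x\in\mathcal G$
\begin{equation}\label{eq:move}
\tfrac18t\nm{x}\le\pm\big(\nm{\Phi_\pm(x)}-\nm{x}\big)\le2t\nm{x},
\end{equation}
and such that the Gaussian Jacobians $J_\pm(x)=|\det D\Phi_\pm(x)|\,e^{(\nm{x}^2-\nm{\Phi_\pm(x)}^2)/2}$ satisfy
\begin{equation}\label{eq:jac}
J_+(x)J_-(x)\ge\exp(-C_2nt^2/T^2),\qquad x\in\mathcal G.
\end{equation}
\end{lemma}
\begin{proof}
Let $\psi(z)=-\log(1-16z^2)$ for $|z|<1/4$, and $\psi(z)=\infty$ otherwise. Then $\psi(z)\ge16z^2$ everywhere, and $\psi(z)\le22z^2$ for $|z|\le1/8$. For $|z|<1/4$, direct calculation gives $\psi''(z)>0$ and
\begin{equation}\label{eq:kappa}
\kappa(z):=z+\frac{\psi'(z)}{\psi''(z)}=\frac{2z}{1+16z^2},\qquad|\kappa(z)|\le\min\{2|z|,\tfrac14\}.
\end{equation}
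Put $\beta=7040/T^2$. For $x\in\Omega$, let $h=h(x)$ minimize
\[
F_x(h)=\frac\beta2\nm{h-tx}^2+\sum_{i=1}^m\psi(\ip{u_i,h}),
\]
and define $\Phi_\pm(x)=x\pm h(x)$. The function $F_x$ is strongly convex and tends to infinity at the boundary of its domain. So the minimizer is unique and is characterized by
\begin{equation}\label{eq:foc}
\beta(h-tx)+\sum_i\psi'(z_i)u_i=0,\qquad z_i:=\ip{u_i,h}\in(-\tfrac14,\tfrac14).
\end{equation}
By the implicit function theorem, $h$ is smooth on $\Omega$.

\medskip\noindent{\bf Step (I)} We prove \eqref{eq:move}. For every $x\in\Omega$, the inequality $F_x(h)\le F_x(0)=\beta t^2\nm{x}^2/2$ yields
\begin{equation}\label{eq:energy}
\nm{h}^2\le2t\ip{h,x},\qquad\nm{h}\le2t\nm{x},\qquad\sum_iz_i^2\le\beta t^2\nm{x}^2/32 .
\end{equation}
The second of these gives the upper bound in \eqref{eq:move}. For $x\in\mathcal G$ we compare instead with $(t/T)v$, where $v$ satisfies \eqref{eq:room}. Using $t/T\le1/8$ and $n\le4\nm{x}^2$, we get
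\[
F_x(h)\le\frac\beta8t^2\nm{x}^2+\frac{220nt^2}{T^2}\le\frac\beta4t^2\nm{x}^2 .
\]
Hence $\nm{h-tx}\le t\nm{x}/\sqrt2$, and so $\ip{h,x}\ge t\nm{x}^2/4$. It follows that $\nm{x+h}\ge(1+t/4)\nm{x}$. By \eqref{eq:energy},
\[
\nm{x-h}^2\le\nm{x}^2-2(1-t)\ip{h,x}\le(1-t/4)\nm{x}^2\le(1-t/8)^2\nm{x}^2 .
\]

\medskip\noindent{\bf Step (II)} We prove \eqref{eq:jac}. The derivatives with respect to $x$ satisfy $Du_i=-u_iu_i^\top$ and $Dz_i=u_i^\top Dh-z_iu_i^\top$. Differentiating \eqref{eq:foc} therefore gives
\[
\Big(\beta I_n+\sum_i\psi''(z_i)u_iu_i^\top\Big)Dh=\beta tI_n+\sum_i\psi''(z_i)\kappa(z_i)u_iu_i^\top .
\]
Let $W$ be the $(n+m)\times n$ matrix consisting of $\sqrt\beta I_n$ followed by the rows $\sqrt{\psi''(z_i)}\,u_i^\top$. Let $Z$ be the diagonal matrix with $n$ entries equal to $t$, followed by $\kappa(z_1),\dots,\kappa(z_m)$. The last equation reads $W^\top W\,Dh=W^\top ZW$. So $Dh$ is similar to the symmetric matrix $U^\top ZU$, where $U=W(W^\top W)^{-1/2}$ has orthonormal columns.

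Passing from $Z$ to $U^\top ZU$ increases neither the operator norm nor the Frobenius norm. By \eqref{eq:kappa} and \eqref{eq:energy}, the eigenvalues $\zeta_1,\dots,\zeta_n$ of $Dh$ are thus real and satisfy, for every $x\in\Omega$,
\begin{equation}\label{eq:eig}
\max_j|\zeta_j|\le\tfrac14,\qquad\sum_j\zeta_j^2\le nt^2+4\sum_iz_i^2\le nt^2+\beta t^2\nm{x}^2/8 .
\end{equation}
Consequently
\[
J_+J_-=e^{-\nm{h}^2}\prod_j(1-\zeta_j^2)\ge\exp\Big(-4t^2\nm{x}^2-2\sum_j\zeta_j^2\Big).
\]
Since $T\le1$, and $\nm{x}^2\le2n$ on $\mathcal G$, this implies \eqref{eq:jac}.

\medskip\noindent{\bf Step (III)} We show that $\Phi_\pm$ is a diffeomorphism of each cell $\mathcal C$. By \eqref{eq:ratio} and \eqref{eq:energy},
\[
\frac34<\frac{\ell_i(\Phi_\pm(x))}{\ell_i(x)}<\frac54\quad\text{for all }i,\qquad\nm{\Phi_\pm(x)}\ge\tfrac12\nm{x}.
\]
So $\Phi_\pm$ maps $\mathcal C$ into itself. Moreover, the preimage in $\mathcal C$ of a compact subset of $\mathcal C$ is bounded and stays away from the hyperplanes, hence is compact. By \eqref{eq:eig}, $D\Phi_\pm$ is invertible everywhere. A proper local diffeomorphism between connected manifolds is a covering map. As $\mathcal C$ is convex, and hence simply connected, this covering is a diffeomorphism.
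\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
If $n<200$, let $\mu_n$ be uniform on the segment $\{te_1:R/2\le t\le R\}$. At most $m+1\le2m$ sign patterns occur on this segment. The points at which the error is at most $R/(16m)$ therefore have total length at most $R/4$, that is, measure at most $1/2$. Since $\sqrt{n\lambda}<200$, the claim follows.

Let $n\ge200$. By scaling we may take $R=1.4\sqrt n$. Let $\mu_n$ be $\gamma$ conditioned on $\mathcal A=\{0.7\sqrt n\le\nm{x}\le1.4\sqrt n\}$. Apply Lemma \ref{lem:deform} with $t=c_1T\sqrt{\lambda/n}$, where $c_1=\min\{1/8,C_2^{-1/2}\}$. Put $\delta=t\sqrt n/24$, which is a constant multiple of $R\sqrt{n\lambda}/m$, and let
\[
\mathcal B=\{x\in\mathcal A:\ |\Delta(y(x))-\nm{x}|>\delta\}.
\]
It suffices to show that $\gamma(\mathcal B)\ge e^{-\lambda}/4$. We may assume $\gamma(\mathcal B)<1/4$. Then $\mathcal G'=\mathcal G\setminus\mathcal B$ has measure at least $1/2$ by Lemma \ref{lem:room}.

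Let $x\in\mathcal G'$. The points $\Phi_\pm(x)$ have the same measurements as $x$. By \eqref{eq:move} they lie in $\mathcal A$, and their norms differ from $\nm{x}$ by at least $3t\sqrt n/32>2\delta$. So both belong to $\mathcal B$. Since $\Phi_\pm$ are injective, a change of variables and \eqref{eq:jac} give
\[
\gamma(\mathcal B)\ge\frac{\gamma(\Phi_+(\mathcal G'))+\gamma(\Phi_-(\mathcal G'))}2=\int_{\mathcal G'}\frac{J_++J_-}2\,d\gamma\ge\int_{\mathcal G'}\sqrt{J_+J_-}\,d\gamma\ge\frac12e^{-\lambda/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems \ref{thm:main} and \ref{thm:sparse}]
It is enough to prove the lower bound in Theorem \ref{thm:sparse}(a). Let $k=\min\{m,s\}$, and place $\mu_k$ on the first $k$ coordinates, so that it is supported in $\mathcal K_s$.

Suppose first that $L\ge3$, and take $\lambda=\min\{k,L/2\}$. Apply Theorem \ref{thm:lower} to each realization of the scheme, and average. This yields an $x\in\mathcal K_s$ at which the error exceeds $cR\sqrt{k\lambda}/m$ with probability at least $e^{-\lambda}/4>\varepsilon$. By \eqref{eq:omega}, $\sqrt{k\lambda}/m\ge\omega(s,m,L)/\sqrt2$.

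If $L<3$, take the median of $55$ independent copies of the scheme. By Hoeffding's inequality it fails with probability at most $e^{-110/36}<e^{-3}$. Hence
\[
\delta^*(s,m,\varepsilon)\ge\delta^*(s,55m,e^{-3})\ge cR\,\omega(s,55m,3)\ge cR\,\omega(s,m,L)/55.\qedhere
\]
\end{proof}

\subsection{Estimating $\nm{x}$ using a corrected count}\label{sec:upper}
By scaling, we take $R=1$ in all proofs of upper bounds.

\begin{proof}[Proof of the upper bounds in Theorems \ref{thm:main} and \ref{thm:sparse}(a)]
Put $d=s\log(en/s)$ and $k=\min\{m,d\}$. Fix a matrix $G$ that satisfies \eqref{eq:frame} and has $M$ rows, where $d\le M\le Cd$. If $m\ge4M$, spend at most $m/2$ measurements on Lemma \ref{lem:pilot}, with $q=\lfloor m/(2M)\rfloor$. Otherwise set $p=0$. In both cases
\begin{equation}\label{eq:piloterr}
\nm{p-x}\le Ck/m\qquad\text{for every $s$-sparse $x$ with }\nm{x}\le1.
\end{equation}
If $L\ge k$, output $\nm{p}$. This scheme is deterministic and has error at most $Ck/m=C\omega(d,m,L)$.

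If $L<k$, let the other $\lceil m/2\rceil$ measurements be standard Gaussian, and output \eqref{eq:est} with $z=\tilde p$. By \eqref{eq:esterr} with $\lambda=\log(2/\varepsilon)$, the error is at most
\[
C\Big(\sqrt{\frac km\cdot\frac Lm}+\frac Lm\Big)\le2C\frac{\sqrt{kL}}m=2C\omega(d,m,L)
\]
with probability at least $1-\varepsilon$. The decoder solves one linear program and evaluates \eqref{eq:est}.
\end{proof}

For $L\le n$ the equally spaced shifts can be dispensed with.

\begin{cor}\label{cor:gauss}
Let $n\ge3$ and $L\le n$. Let $a_i\sim\mathcal N(0,I_n)$ and $b_i\sim\mathcal N(0,R^2)$, $i\in[m]$, be independent. There is a polynomial-time decoder which, for each $x$ with $\nm{x}\le R$, has error at most $CR\,\omega(n,m,L)$ with probability at least $1-\varepsilon$.
\end{cor}
\begin{proof}
Let $k=\min\{m,n\}$. We may assume $L\le m$, since otherwise $\omega=1$. By linear programming, find a nonzero $z\in\R^{n+1}$ with $\sign\ip{\tilde a_i,z}=y_i(x)$ for $i\le m/2$. We use a theorem of Balcan and Long \cite[Theorem 6]{BL}. For a centered log-concave distribution in dimension $d\ge4$ and $\sigma<1/4$, a homogeneous halfspace consistent with $C(d+\log(1/\varepsilon))/\sigma$ labeled examples has error at most $\sigma$, with probability at least $1-\varepsilon$.

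In our setting that error is $\theta(\tilde x,z)$, which never exceeds one. Hence $\theta(\tilde x,z)\le Ck/m$ with probability at least $1-\varepsilon/2$. Now apply \eqref{eq:esterr} to the remaining measurements, with $\lambda=\log(4/\varepsilon)$.
\end{proof}

\begin{remark}[Other pilots]
By \eqref{eq:esterr}, any reconstruction method with error $\sigma$, on any class of signals in the unit ball, yields a norm estimate with error $O(\sqrt{\sigma L/m}+L/m)$ after $m$ further measurements. So the rate $m^{-1/2}$ of Theorem \ref{thm:ksw} can be improved as soon as the signal can be reconstructed with small error.
\end{remark}

\subsection{Removing the ambient dimension}\label{sec:sparse}
Reconstructing a sparse vector costs at least order $s\log(n/s)$ bits. To avoid this cost, we reconstruct a hashed copy of $x$ that has almost the same norm.

\begin{proof}[Proof of Theorem \ref{thm:sparse}(b) and (c)]
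The lower bounds follow from (a). For the upper bound in (b), we use four independent random objects, each of which fails with probability at most $\varepsilon/4$.

\medskip\noindent{\bf Step (I)} We reduce the dimension to $n'=\lceil8m^2/(\varepsilon s)\rceil$. Let $\Pi$ be an $n'\times n$ matrix whose columns are independent and uniform on $\{\pm e_1,\dots,\pm e_{n'}\}$. Expanding the square gives
\[
\E\big(\nm{\Pi x}^2-\nm{x}^2\big)^2=\frac2{n'}\sum_{i\ne j}x_i^2x_j^2\le\frac2{n'}\nm{x}^4 .
\]
By Chebyshev's inequality, $|\nm{\Pi x}^2-\nm{x}^2|\le\nm{x}^2\sqrt s/m$ with probability at least $1-\varepsilon/4$. In that case $|\nm{\Pi x}-\nm{x}|\le\sqrt s/m\le1$, and $w=\Pi x/2$ is an $s$-sparse vector in the unit ball. Every measurement \eqref{eq:model} of $w$ is such a measurement of $x$, so it remains to estimate $\nm{w}$.

\medskip\noindent{\bf Step (II)} We find a small superset of $\supp(w)$. Draw $\lfloor m/6\rfloor$ independent vectors $f\in\R^{n'}$. Their entries are independent, standard Gaussian with probability $1/(2s)$ and zero otherwise. For each $f$, measure $\sign\ip{f,w}$ and $\sign\ip{-f,w}$. Both equal $1$ exactly when $\ip{f,w}=0$. Almost surely, this happens exactly when $f$ and $w$ have disjoint supports. Whenever it happens, discard all indices in $\supp(f)$.

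The set $S$ of surviving indices contains $\supp(w)$. A given index outside $\supp(w)$ is discarded by a given $f$ with probability at least $\frac1{2s}(1-\frac1{2s})^s\ge\frac1{4s}$. By Markov's inequality,
\[
\Prob(|S|>2s)\le\frac{n'}s\,e^{-\lfloor m/6\rfloor/(4s)}\le\frac9\varepsilon\Big(\frac ms\Big)^2e^{-m/(48s)}\le\frac\varepsilon4,
\]
because $m/s\ge C_1L$ and we may take $C_1$ large.

\medskip\noindent{\bf Step (III)} We estimate $\nm{w}$. Let $G$ be an $M\times n'$ standard Gaussian matrix with $M=\lceil Cs\rceil$. Take the measurements of $w$ described in Lemma \ref{lem:pilot}, with $q=\lfloor m/(3M)\rfloor$. For large $C_1$ we have $q\ge2$.

The set $S$ is independent of $G$, and $L\le2s$. So, given $1\le|S|\le2s$, with probability at least $1-\varepsilon/4$ the columns of $G$ indexed by $S$ satisfy the two inequalities in \eqref{eq:frame} on all of $\R^S$. Lemma \ref{lem:pilot}, applied in $\R^S$ with sparsity $|S|$, then gives a pilot with $\nm{p-w}\le Cs/m$. If $S$ is empty, then $w=0$ and we take $p=0$.

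Finally, use $\lfloor m/3\rfloor$ Gaussian measurements of $w$ to form \eqref{eq:est}. By \eqref{eq:esterr} with $\lambda=\log(8/\varepsilon)$, we have $|\Lambda-\nm{w}|\le C\sqrt{sL}/m$ with probability at least $1-\varepsilon/4$. The output $2\Lambda$ has the accuracy claimed in (b). At most $m$ measurements were used, and none depends on the outcome of another.

For (c), let $L=\log3\le2s$. If $m\ge C_1sL$, use (b). Otherwise $m\lesssim s$, and (a) gives the required bound $Cm^{-1/2}$.
\end{proof}

\begin{remark}[Uniform guarantees]\label{rem:unif}
The dependence on $n$ cannot be removed from uniform guarantees. For $s\ge2$ and $\delta\le cR$, the least number $m$ of fixed measurements that determine the norm of every $x\in\mathcal K_s$ to within $\delta$ satisfies
\[
sR/\delta+s\log(en/s)\ \lesssim\ m\ \lesssim\ (sR/\delta)\log(en/s).
\]
Only the term $s\log(en/s)$ is not contained in Theorem \ref{thm:sparse}(a) and its proof. Put $k=\lfloor s/2\rfloor$. There are at least $(n/4k)^{k/2}$ subsets of $[n]$ of size $k$ whose pairwise intersections have size less than $k/2$ \cite[Lemma 10.12]{FR}. Scale their indicator vectors to have norm $R$. If two of them had the same measurements, so would their midpoint. That midpoint lies in $\mathcal K_s$ and has norm at most $\sqrt3R/2<R-2\delta$, a contradiction. Hence $2^m\ge(n/4k)^{k/2}$, and together with $m\gtrsim s$ this gives the claim.
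\end{remark}

\subsection{A sharp one-bit Johnson--Lindenstrauss lemma}\label{sec:jl}
An \emph{oblivious embedding} of $N$ points with error $\delta$ consists of random measurements \eqref{eq:model} and a random decoder $\Delta:\{\pm1\}^m\times\{\pm1\}^m\to\R$ with the following property. For any $x_1,\dots,x_N$ in the ball of radius $R$ in $\R^n$, with probability at least $2/3$,
\[
\big|\Delta(y(x_j),y(x_l))-\nm{x_j-x_l}\big|\le\delta\qquad\text{for all }j\ne l .
\]

\begin{cor}\label{cor:jl}
For all $n,m\ge1$ and $N\ge2$, the optimal error of an oblivious embedding is of order $R\,\omega(n,m,\log N)$. Thus for $R=1$ and $\delta\le c$, the optimal number of hyperplanes is of order
\[
\min\Big\{\frac{\log N}{\delta^2},\ \frac{\sqrt{n\log N}}\delta,\ \frac n\delta\Big\}.
\]
\end{cor}
\begin{proof}
Take $R=1$ and $k=\min\{m,n\}$. For the upper bound, compute pilots $p_j$ satisfying \eqref{eq:piloterr} with $s=n$. If $\log N\ge k$, output $\nm{p_j-p_l}$.

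Otherwise put $x_0=p_0=0$. Using $\lceil m/2\rceil$ Gaussian measurements, apply Lemma \ref{lem:cv} to each pair $\tilde x_j,\tilde x_l$ with $0\le j<l\le N$, with pilots $\tilde p_j,\tilde p_l$ and $\lambda=\log(6N^2)$. With probability at least $2/3$, this estimates all the $\theta(\tilde x_j,\tilde x_l)$, and hence all the norms $\nm{x_j}$, to within $C\sqrt{k\log N}/m$. Writing $\rho_j=(1+\nm{x_j}^2)^{1/2}\in[1,\sqrt2]$, we have
\[
\nm{x_j-x_l}=\nm{\tilde x_j-\tilde x_l}=\big|\rho_j-\rho_l\,e^{\mathrm i\pi\theta(\tilde x_j,\tilde x_l)}\big|.
\]
The right side is a Lipschitz function of the two norms and the angle. Substituting their estimates gives a decoder of the required accuracy that uses only $y(x_j)$ and $y(x_l)$.

For the lower bound take $x_1=0$, so that $\Delta(y(0),\cdot)$ estimates norms. If $N\le100$, apply Theorem \ref{thm:main} with $\varepsilon=1/3$. If $N>100$, draw $x_2,\dots,x_N$ independently from $\mu_k$ and put $\lambda=\min\{k,\frac12\log N\}$. By Theorem \ref{thm:lower}, for each realization of the embedding, the probability that all $N-1$ norms are estimated to within $c\sqrt{k\lambda}/m$ is at most $(1-\frac1{4\sqrt N})^{N-1}<2/3$. Averaging gives a fixed set of points on which the embedding fails with probability greater than $1/3$.
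\end{proof}

\section{Conclusions}
We have found, up to absolute constants, the best accuracy with which non-adaptive one-bit measurements determine the Euclidean norm, in every dimension and at every confidence level. For $m\ge n$ and $L\le n$ it is $R\sqrt{nL}/m$. This rate is attained by using a reconstruction to correct a count, and no arrangement of hyperplanes does better. For sparse signals the answer is sharp at constant confidence and in the range of Theorem \ref{thm:sparse}(b). Elsewhere our bounds can differ by a factor of up to $\log(en/s)$, as in Remark \ref{rem:unif}, and we have not closed this gap. We have also treated only noiseless measurements, and the exact zero tests of Section \ref{sec:sparse} rely on this.

\begin{thebibliography}{99}

\bibitem{ABK} J.~Acharya, A.~Bhattacharyya, and P.~Kamath. Improved bounds for universal one-bit compressive sensing. In {\em ISIT}, 2017.

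\bibitem{AK} N.~Alon and B.~Klartag. Optimal compression of approximate inner products and dimension reduction. In {\em FOCS}, 2017.

\bibitem{BL} M.-F.~Balcan and P.~Long. Active and passive learning of linear separators under log-concave distributions. In {\em COLT}, 2013. arXiv:1211.1082.

\bibitem{BFNPW} R.~Baraniuk, S.~Foucart, D.~Needell, Y.~Plan, and M.~Wootters. Exponential decay of reconstruction error from binary measurements of sparse signals. {\em IEEE Trans. Inform. Theory}, 63(6):3368--3385, 2017.

\bibitem{BB} P.~Boufounos and R.~Baraniuk. 1-bit compressive sensing. In {\em CISS}, 2008.

\bibitem{CCF} M.~Charikar, K.~Chen, and M.~Farach-Colton. Finding frequent items in data streams. In {\em ICALP}, 2002.

\bibitem{Ch} S.~Chatterjee. A general method for lower bounds on fluctuations of random variables. {\em Ann. Probab.}, 47, 2019.

\bibitem{CMY} J.~Chen, A.~Mazumdar, and M.~Yuan. Near-optimal lower bounds on one-bit compressed sensing of approximately sparse signals. arXiv:2607.06750, 2026.

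\bibitem{CY} J.~Chen and M.~Yuan. Optimal quantized compressed sensing via projected gradient descent. arXiv preprint, 2024.

\bibitem{Cl} K.~Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. {\em J. ACM}, 42, 1995.

\bibitem{DNS} A.~De, S.~Nadimpalli, and R.~Servedio. Gaussian approximation of convex sets by intersections of halfspaces. arXiv:2311.08575, 2023.

\bibitem{DM} S.~Dirksen and S.~Mendelson. Non-Gaussian hyperplane tessellations and robust one-bit compressed sensing. {\em J. Eur. Math. Soc.}, 23, 2021.

\bibitem{FGM} L.~Flodin, V.~Gandikota, and A.~Mazumdar. Superset technique for approximate recovery in one-bit compressed sensing. In {\em NeurIPS}, 2019.

\bibitem{FR} S.~Foucart and H.~Rauhut. {\em A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.

\bibitem{GW} B.~G\"artner and E.~Welzl. A simple sampling lemma: analysis and applications in geometric optimization. {\em Discrete Comput. Geom.}, 25, 2001.

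\bibitem{Go} Y.~Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. In {\em Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1317. Springer, 1988.

\bibitem{JLBB} L.~Jacques, J.~Laska, P.~Boufounos, and R.~Baraniuk. Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors. {\em IEEE Trans. Inform. Theory}, 59(4):2082--2102, 2013.

\bibitem{JW} T.~S.~Jayram and D.~Woodruff. Optimal bounds for Johnson--Lindenstrauss transforms and streaming problems with subconstant error. {\em ACM Trans. Algorithms}, 9, 2013.

\bibitem{Ketal} K.~Kang, S.~Kushnarev, W.~P.~Wong, R.~Pratap, H.~Yeo, and Y.~Chen. Improving hashing algorithms for similarity search via MLE and the control variates trick. In {\em ACML}, 2021.

\bibitem{KW} K.~Kang and W.~P.~Wong. Improving sign random projections with additional information. In {\em ICML}, 2018.

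\bibitem{KSW} K.~Knudson, R.~Saab, and R.~Ward. One-bit compressive sensing with norm estimation. {\em IEEE Trans. Inform. Theory}, 62(5):2748--2758, 2016. arXiv:1404.6853.

\bibitem{LBDB} J.~Laska, P.~Boufounos, M.~Davenport, and R.~Baraniuk. Democracy in action: quantization, saturation, and compressive sensing. {\em Appl. Comput. Harmon. Anal.}, 31, 2011.

\bibitem{MD} A.~Massimino and M.~Davenport. As you like it: localization via paired comparisons. arXiv:1802.10489, 2018.

\bibitem{MM} N.~Matsumoto and A.~Mazumdar. Binary iterative hard thresholding converges with optimal number of measurements for 1-bit compressed sensing. In {\em FOCS}, 2022.

\bibitem{MP} P.~Mi\l o\'s and R.~Peled. Delocalization of two-dimensional random surfaces with hard-core constraints. {\em Comm. Math. Phys.}, 340, 2015.

\bibitem{Pf} C.-E.~Pfister. On the symmetry of the Gibbs states in two dimensional lattice systems. {\em Comm. Math. Phys.}, 79, 1981.

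\bibitem{PV1} Y.~Plan and R.~Vershynin. Robust 1-bit compressed sensing and sparse logistic regression: a convex programming approach. {\em IEEE Trans. Inform. Theory}, 59(1):482--494, 2013.

\bibitem{PV2} Y.~Plan and R.~Vershynin. Dimension reduction by random hyperplane tessellations. {\em Discrete Comput. Geom.}, 51(2):438--461, 2014.

\bibitem{Ri} T.~Richthammer. Translation-invariance of two-dimensional Gibbsian point processes. {\em Comm. Math. Phys.}, 274, 2007.

\bibitem{YCP} X.~Yi, C.~Caramanis, and E.~Price. Binary embedding: fundamental limits and fast algorithm. In {\em ICML}, 2015. arXiv:1502.05746.

\end{thebibliography}
\end{document}
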